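# The Factorial Law of the Sequential Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Ma (2026) showed that fitting conflicting linear tasks one after another exactly doubles the optimal population loss $R^\star$ when the tasks share a common curvature. We ask what this factor becomes for other moments of the error, and find that the two is $2!$. For single-example tasks with unit inputs and optimal residuals at most $\sigma$, the $p$-th absolute moment of the stationary error is at most $\Gamma(p+1)\sigma^{p-2}R^\star$ for $p\ge2$, and at least this value for $1\le p\le2$. Both bounds are sharp. With unbounded residuals, the $L^p$ error grows by a factor of at most $p$. For tasks of rank $k$ and fixed $p\ge 2$, the worst factor has order $k^{1/2-1/p}$. Elastic weight consolidation (EWC) divides the sharp one-sided constant by a $q$-factorial, where $q$ is set by the regularization strength. None of the constants involves the dimension or a condition number.

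## 1 Introduction

A continual learner that receives conflicting tasks never settles on one model. Each task pulls the parameters toward its own solution, so even after long training the prediction on a fixed input is random. The expected loss gives the average cost of these fluctuations. It does not say whether the cost is spread evenly or paid in rare, large failures.

*The Sequential Price of Continual Learning* (Xu and Ma, 2026) computes the average for linear regression with i.i.d. tasks. Under a common curvature, the stationary loss is exactly $2R^\star$, whatever the dimension, the task ranks or the angles between tasks. We ask whether this twofold law is peculiar to the second moment, or is one case of a universal law for the whole error distribution.

The example studied in that paper suggests a mild answer. With one-hot inputs, every stationary prediction is a label seen earlier, so bounded labels give bounded errors. With non-orthogonal inputs, however, many small updates can push a prediction in the same direction for as long as its own task stays away.

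We show that this mechanism is the worst possible one. It makes the error proportional to a waiting time, which is exponentially distributed and has moments $p!$. We then remove the boundedness assumption and identify task rank as the obstacle to a universal bound. Finally, we find the worst error distribution under EWC at every strength.

The paper makes three contributions.

- We prove sharp bounds on every moment $p\ge1$ of the stationary error. The upper and lower bounds meet at $p=2$ in the twofold law.
- We compare the $L^p$ errors of sequential and joint training for unbounded conflicts, with the optimal order in $p$ at fixed rank and in the rank at fixed $p$.
- We show that the sharp one-sided constant under EWC is $\Gamma(p+1)/\Gamma_q(p+1)$, using a comparison inequality for martingales with restricted jumps.

## 2 Setup

### 2.1 Task model and learning dynamics

We use the model of Xu and Ma (2026). A task $\tau$ has loss $\ell_\tau(w)=\|X_\tau w-y_\tau\|^2/n_\tau$ on $\mathbb R^d$, and $X_\tau w=y_\tau$ is solvable. Let $C_\tau=X_\tau^\top X_\tau/n_\tau$ and $Z_\tau=X_\tau^\dagger y_\tau$. Let $Q_\tau$ be the orthogonal projector onto the row space of $X_\tau$, and put $P_\tau=I-Q_\tau$. Exact fitting of i.i.d. tasks $\tau_1,\tau_2,\dots$ gives
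$$W_t=P_tW_{t-1}+Z_t,$$
where the subscript $t$ abbreviates $\tau_t$.

We assume that $W_0$ is independent of the tasks, that $W_0$ and $Z_\tau$ are square integrable, that $C_\tau$ is bounded, and that $\overline C=\mathbb EC_\tau\succ0$. Then $W_t$ converges in law to a stationary parameter $W_\infty$, whose mean we call $\mu$.

Let $w_\star$ minimize $R(w)=\mathbb E\ell_\tau(w)$, and let $R^\star=R(w_\star)$. If $C_\tau$ is a fixed multiple of $Q_\tau$, then $\mu=w_\star=(\mathbb EQ_\tau)^{-1}\mathbb EZ_\tau$, and the twofold law (Xu and Ma, 2026, Corollary 4.3) states that
$$\mathbb E R(W_\infty)=2R^\star. \tag{1}$$

### 2.2 Conflict and prediction error

The distance from $w$ to the exact fits of $\tau$ is $D_\tau(w)=\|Q_\tau(w-Z_\tau)\|$. We call
$$\sigma=\operatorname*{ess\,sup}_\tau D_\tau(\mu)$$
the *conflict radius*. A test example $(x,y)$ is *admissible* if $\|x\|=1$ and $|x^\top\mu-y|\le\sigma$. After normalization, every nonzero example of almost every task is admissible. The stationary error on the example is
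$$\varepsilon=x^\top W_\infty-y.$$

A *unit task* consists of one example with a unit input. For unit tasks, $\ell_\tau=D_\tau^2$ and $\mu=w_\star$, so $\sigma$ is the largest residual left by the joint-training optimum.

### 2.3 The simplex as an instance of the task model

Let $u_0,\dots,u_d\in\mathbb R^d$ be unit vectors with $\sum_iu_i=0$ and $u_i^\top u_j=-1/d$ for $i\ne j$. The *simplex distribution* is uniform on the unit tasks $(u_i,-1)$. It has $w_\star=0$, $R^\star=\sigma=1$ and $\overline C=I/d$. It is perfectly conditioned, and joint training treats all of its tasks alike.

## 3 The Factorial Law

**Theorem 3.1 (Factorial Law).** *Suppose that $0<\sigma<\infty$.*

*(a) For tasks of any ranks and curvatures, every admissible example satisfies $\mathbb E\varepsilon^2\le2\sigma^2$ and*
$$\mathbb E|\varepsilon|^p\le\tfrac12\Gamma(p+1)\,\sigma^{p-2}\,\mathbb E\varepsilon^2\qquad(p\ge2).$$
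*The reverse inequality holds for $1\le p\le2$. Moreover, $\mathbb P(|\varepsilon|\ge z\sigma)\le\frac12e^{2-z}$ for $z\ge2$.*

*(b) For unit tasks and an independent evaluation task $\tau$,*
$$\mathbb E\big[\ell_\tau(W_\infty)^{p/2}\big]\le\Gamma(p+1)\,\sigma^{p-2}R^\star\qquad(p\ge2).$$
*The reverse inequality holds for $1\le p\le2$.*

*(c) The constant $\Gamma(p+1)$ is optimal for every $p\ge1$ and every value of $R^\star/\sigma^2\in(0,1]$. On the simplex, the error on each task converges in law to a standard exponential variable as $d\to\infty$.*

Suppose, for example, that joint training leaves residuals of size one on all unit tasks. Sequential training then has second moment exactly $2$, third absolute moment at most $6$, and fourth moment at most $24$. Ill conditioning cannot make these numbers larger. Part (c) also shows that no uniform Gaussian tail bound holds, even with bounded data and $\overline C\propto I$.

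**Proof sketch.** Read the task stream backward from the present and apply its projectors to the test input $x$. The error becomes a martingale. Each squared increment is at most $\sigma^2$ times the squared length that the corresponding projector removes. The total quadratic variation is therefore at most $\sigma^2$ on every task sequence, however slowly the process mixes. A scalar martingale inequality then gives the bounds. Appendices A and B contain the full proof.

The same argument controls the most forgotten example at any finite time.

**Corollary 3.2 (Uniform Control of Forgetting).** *Suppose that $\sigma<\infty$ and that each task has at most $n$ examples. For $T\ge1$ and $0<\eta<1$, with probability at least $1-\eta$, every example $(x,y)$ of $\tau_1,\dots,\tau_T$ satisfies*
$$|x^\top W_T-y|\le\|x\|\Big(\|W_0-\mu\|+\sigma\big(3+\log\tfrac{nT}{\eta}\big)\Big).$$

## 4 Unbounded Conflict and Task Rank

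One rare task can make $\sigma$ large. We therefore compare the $p$-th moment after sequential training with the same moment at $\mu$.

**Theorem 4.1 (Sequential Price in $L^p$).** *Suppose that every task has rank at most $k$. For $p\ge2$ and an independent evaluation task $\tau$,*
$$\|D_\tau(W_\infty)\|_{L^p}\le\big(1+(p-1)k^{1/2-1/p}\big)\,\|D_\tau(\mu)\|_{L^p}.$$
*The best constant in this inequality is at least*
$$\max\big\{\Gamma(p+1)^{1/p},\;k^{1/2-1/p}/\sqrt2\big\},$$
*even among distributions with $C_\tau=Q_\tau$ and $\sigma=1$.*

The proof is in Appendix C. For unit tasks, the $L^p$ error of sequential training is at most $p$ times that of the joint-training optimum. Since $\Gamma(p+1)^{1/p}\ge p/e$, this is optimal within a factor $e$.

The theorem also shows that the rank independence of (1) fails for every $p>2$. In the example that proves this, one task of probability $1/(k+1)$ is fitted perfectly by the joint-training optimum, yet it bears half of the entire sequential price.

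## 5 EWC and the $q$-Factorial Law

We now consider fixed-strength EWC,
$$W_t=\arg\min_w\big\{\ell_{\tau_t}(w)+\lambda\|w-W_{t-1}\|_M^2\big\},\qquad \lambda>0,\quad M\succ0.$$
Xu and Ma take $M=\overline C$. The substitution $w\mapsto M^{1/2}w$, $x\mapsto M^{-1/2}x$ preserves predictions and turns $M$ into $I$. We work in these coordinates, and define $\mu$, $\sigma$, admissibility and $\varepsilon$ from the stationary law of EWC.

Let $L=\operatorname{ess\,sup}\|C_\tau\|_{\rm op}$. With independent standard exponential variables $\xi_i$, put
$$q=\frac{\lambda}{\lambda+L},\qquad V_q=(1-q)\sum_{i\ge0}q^i\xi_i.$$
The moments of this variable are known (Bertoin, Biane and Yor, 2004):
$$\mathbb EV_q^p=\frac{\Gamma(p+1)}{\Gamma_q(p+1)},\qquad \Gamma_q(p+1)=(1-q)^{-p}\prod_{i\ge1}\frac{1-q^i}{1-q^{i+p}}.$$
For an integer $n$, $\Gamma_q(n+1)$ is the $q$-factorial $[n]_q!=\prod_{i=1}^n(1+q+\dots+q^{i-1})$.

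**Theorem 5.1 ($q$-Factorial Law).** *Suppose that $0<\sigma<\infty$. For tasks of any ranks and curvatures, every admissible example, either sign and every $p\ge2$,*
$$\mathbb E(\pm\varepsilon)_+^p\le\frac{\Gamma(p+1)}{\Gamma_q(p+1)}\,\sigma^p. \tag{2}$$
*The constant is optimal for every $p$ and $q$, both for $M=I$ and for $M=\overline C$. Indeed, on the simplex with $q$ fixed, $\varepsilon/\sigma$ converges in law to $V_q$ as $d\to\infty$. In addition,*
$$\mathbb E|\varepsilon|^p\le\Big(1+(2/e)^{1+\lambda/L}\Big)\frac{\Gamma(p+1)}{\Gamma_q(p+1)}\,\sigma^p. \tag{3}$$

The proof is in Appendix D. At $p=2$, the constant in (2) is $1+L/(2\lambda+L)$, which has the $1/\lambda$ decay found by Xu and Ma. For integer $n$, the arithmetic–geometric mean inequality gives
$$\frac{n!}{[n]_q!}\le\Big(1+\frac L\lambda\Big)^{n(n-1)/4}.$$
Strong regularization thus brings each fixed moment bound close to $\sigma^n$. At fixed $\lambda$, however, $(n!/[n]_q!)^{1/n}\sim(1-q)n/e$. EWC shrinks the scale of the extremal exponential tail by the factor $L/(\lambda+L)$, but no finite strength makes that tail Gaussian.

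The proof also covers constant-step SGD, $w\mapsto w-\gamma C_\tau(w-Z_\tau)$, with $0<\gamma L<1$. In that case (2) holds with $q=1-\gamma L$ and is again sharp.

## 6 Discussion and Scope

The results use independence of the tasks and symmetry of the linear updates. They do not assume that labels come from a linear model with independent noise. The bounds describe the worst task distribution, and particular distributions can have much lighter tails.

Conflict is measured at the stationary mean. Under varying curvature this point can differ from $w_\star$, and our bounds do not control that displacement.

Two constants remain undetermined. For unit tasks, the best constant in Theorem 4.1 lies between $\Gamma(p+1)^{1/p}$ and $p$. The two-sided EWC bound (3) is optimal only up to its first factor, which tends to one exponentially fast in $\lambda/L$.

## 7 Related Work

Evron et al. (2022) connect continual linear regression to Kaczmarz projections. For inconsistent systems, Needell (2010) and Zouzias and Freris (2013) bound the expected parameter error through the smallest singular value, and Wang, Agaskar and Lu (2015) compute its second moment. Xu and Ma (2026), the closest work, obtain the twofold law and the expected loss under EWC. Schliserman and Koren (2026) bound the expected last-iterate risk for smooth convex losses. These results concern mean error or mean loss.

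Beyond the mean, the main results of Anderson et al. (2025) give moment and concentration bounds for consistent systems and feasibility problems. Durmus et al. (2021) treat noisy linear stochastic approximation, including nonsymmetric updates, for which exponential tails can fail. Their constants depend on the conditioning of the mean matrix, and their step size must shrink with the moment order. For least-squares updates, our bounds hold for all moments at once, up to exact fitting, and identify the extremal law.

Several tools are borrowed. Backward iteration is standard (Diaconis and Freedman, 1999), as is the telescoping of squared lengths along projections (Kwapień and Mycielski, 2001). Stolyarov, Vasyunin, Zatitskiy and Zlotnikov (2021) obtain sharp estimates for martingales with bounded square function by reduction to the space BMO. The constant $\Gamma(p+1)/2$ for BMO is due to Slavin and Vasyunin (2012). The scalar inequalities of Appendix B belong to that theory. We give a short direct proof and do not claim them as new. The $q=0$ analogue of Proposition D.2 likewise follows from Theorem 1.10 of Stolyarov et al.

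Our additions are the reduction of the stationary error to such martingales, the task distributions that attain the bounds, the rank-dependent $L^p$ law, and the comparison for $q>0$. The last uses interpolation between infinitely divisible laws (Houdré, Pérez-Abreu and Surgailis, 1998), in the spirit of the moment comparisons of Pinelis (2014).

## References

- T. Anderson, M. Collins, J. Haddock, J. Lok, E. Rebrova (2025). Beyond expectation: concentration inequalities for randomized iterative methods. arXiv:2511.20877.
- J. Bertoin, P. Biane, M. Yor (2004). Poissonian exponential functionals, $q$-series, $q$-integrals, and the moment problem for log-normal distributions. *Seminar on Stochastic Analysis, Random Fields and Applications IV*.
- D. Burkholder (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- P. Diaconis, D. Freedman (1999). Iterated random functions. *SIAM Review* 41.
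- A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman, H.-T. Wai (2021). Tight high probability bounds for linear stochastic approximation with fixed stepsize. arXiv:2106.01257.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry (2022). How catastrophic can catastrophic forgetting be in linear regression? *COLT*.
- C. Houdré, V. Pérez-Abreu, D. Surgailis (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4.
- S. Kwapień, J. Mycielski (2001). On the Kaczmarz algorithm of approximation in infinite-dimensional spaces. *Studia Math.* 148.
- D. Needell (2010). Randomized Kaczmarz solver for noisy linear systems. arXiv:0902.0958.
- I. Pinelis (2014). On the Bennett–Hoeffding inequality. *Ann. Inst. H. Poincaré Probab. Statist.* 50.
- M. Schliserman, T. Koren (2026). Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469.
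- L. Slavin, V. Vasyunin (2012). Sharp $L^p$ estimates on BMO. *Indiana Univ. Math. J.* 61.
- D. Stolyarov, V. Vasyunin, P. Zatitskiy, I. Zlotnikov (2021). Sharp moment estimates for martingales with uniformly bounded square functions. arXiv:2102.11568.
- C. Wang, A. Agaskar, Y. M. Lu (2015). Randomized Kaczmarz algorithm for inconsistent linear systems: an exact MSE analysis. arXiv:1502.00190.
- Z. Xu, X. Ma (2026). The sequential price of continual learning. arXiv:2609.29674.
- A. Zouzias, N. Freris (2013). Randomized extended Kaczmarz for solving least-squares. arXiv:1205.5770.

## Appendix A. Backward Dynamics and the Simplex

This appendix treats exact fitting and EWC together. For exact fitting, put $q=0$ and $B_\tau=Q_\tau$. For EWC, put $B_\tau=(C_\tau+\lambda I)^{-1}C_\tau$. For SGD, put $B_\tau=\gamma C_\tau$. Throughout,
$$\alpha=1-q,\qquad c=\frac{2-\alpha}{\alpha}\ge1,$$
and $V_0$ is a standard exponential variable. In each case the update is $w\mapsto w-B_\tau(w-Z_\tau)$, with $0\preceq B_\tau\preceq\alpha Q_\tau$ and $\mathbb EB_\tau\succ0$.

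### A.1 The error as a martingale

Let $A_\tau=I-B_\tau$ and $r_\tau=B_\tau(Z_\tau-\mu)$. Then
$$W_t-\mu=A_t(W_{t-1}-\mu)+r_t,$$
and stationarity of the mean gives $\mathbb Er_\tau=0$. We claim that
$$W_\infty-\mu\overset d=\sum_{j\ge1}A_1\cdots A_{j-1}r_j. \tag{4}$$
Reversing the order of the first $n$ tasks shows that the $n$-th partial sum has the law of $W_n-\mu$ started from $W_0=\mu$. The $j$-th term has second moment at most $\rho^{j-1}\mathbb E\|r_\tau\|^2$, where $\rho=\|\mathbb EA_\tau^2\|_{\rm op}\le\|\mathbb EA_\tau\|_{\rm op}<1$. The series therefore converges in $L^2$, which proves (4).

**Lemma A.1 (Backward martingale).** *Let $\sigma=1$, and let $(x,y)$ be admissible. Define*
$$v_0=x,\qquad v_j=A_jv_{j-1},\qquad s_j=\|v_j\|,$$
$$\delta_j=v_{j-1}^\top r_j,\qquad m_j=x^\top\mu-y+\sum_{i=1}^j\delta_i.$$
*Then $(m_j)$ is a martingale with $|m_0|\le1$, its $L^2$ limit $m_\infty$ has the law of $\varepsilon$, and*
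$$s_0=1,\qquad|\delta_j|\le\alpha s_{j-1},\qquad s_j^2\le s_{j-1}^2-c\delta_j^2. \tag{5}$$
*In particular, $\sum_j\delta_j^2\le1$ and $\mathbb E\varepsilon^2\le2$.*

*Proof.* The vector $r_j$ is centered and independent of $\tau_1,\dots,\tau_{j-1}$, so $(m_j)$ is a martingale. Equation (4) identifies its limit. Write $v=v_{j-1}$. By Cauchy–Schwarz,
$$\delta_j^2\le(v^\top B_jv)\,(Z_j-\mu)^\top B_j(Z_j-\mu)\le\alpha\,v^\top B_jv\le\alpha^2s_{j-1}^2.$$
Also,
$$s_{j-1}^2-s_j^2=v^\top(2B_j-B_j^2)v\ge(2-\alpha)v^\top B_jv\ge c\delta_j^2.$$
Summing over $j$ and using orthogonality of martingale increments gives the last two claims. ∎

Rescaling the labels and parameters reduces any $0<\sigma<\infty$ to $\sigma=1$.

### A.2 The limiting law on the simplex

**Lemma A.2 (Simplex limit).** *Fix $q\in[0,1)$. On the simplex, $\varepsilon_0=u_0^\top W_\infty+1$ converges in law to $V_q$ as $d\to\infty$.*

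*Proof.* Task $j$ has $B=\alpha u_ju_j^\top$ and $Z=-u_j$. Hence $\mathbb E[B_\tau Z_\tau]=0$, so $\mu=0$ and $\sigma=1$. The errors $\varepsilon_j=u_j^\top W_\infty+1$ sum to $d+1$, and $\mathbb E\varepsilon_j^2\le2$ by Lemma A.1.

Task $0$ changes $\varepsilon_0$ to $q\varepsilon_0$, and task $j\ne0$ changes it to $\varepsilon_0+\alpha\varepsilon_j/d$. Let $\varphi_d$ be the characteristic function of $\varepsilon_0$. Stationarity and Taylor's formula give
$$(d+1)\varphi_d(\theta)=\varphi_d(q\theta)+d\varphi_d(\theta)+\frac{\mathrm i\alpha\theta}{d}\,\mathbb E\big[e^{\mathrm i\theta\varepsilon_0}(d+1-\varepsilon_0)\big]+O(\theta^2/d).$$
Thus $(1-\mathrm i\alpha\theta)\varphi_d(\theta)-\varphi_d(q\theta)\to0$ for each $\theta$.

The laws are tight, and every subsequential limit satisfies $\varphi(\theta)=\varphi(q\theta)/(1-\mathrm i\alpha\theta)$. Iterating gives $\varphi(\theta)=\prod_{j\ge0}(1-\mathrm i\alpha q^j\theta)^{-1}$, the characteristic function of $V_q$. ∎

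## Appendix B. The Factorial Law

We first prove a scalar inequality. Applying it at every level then gives a differential inequality for the tail.

**Lemma B.1.** *Let $(N_j)$ be a martingale with deterministic $N_0\le1$ and increments satisfying $\sum_{j\ge1}\delta_j^2\le1$ almost surely. Then $\mathbb E(N_\infty)_+^2\le2\,\mathbb E(N_\infty)_+$.*

*Proof.* Put
$$a_j=\Big(\sum_{i=1}^j\delta_i^2\Big)^{1/2},\qquad K_j=(N_j-1)^2-a_j^2,\qquad \iota_j=\mathbf 1\{N_j\ge1-a_j\}.$$
The process $K$ is a martingale, and $\iota_0K_0=0$. We claim that $\iota_jK_j\le\iota_{j-1}K_j$. There are two cases in which the indicator changes.

- If $\iota_{j-1}=1$ and $\iota_j=0$, then $1-N_j>a_j$, so $K_j>0$.
- If $\iota_{j-1}=0$ and $\iota_j=1$, then $N_{j-1}<1$. Hence $-a_j\le N_j-1<\delta_j\le a_j$, so $K_j\le0$.

The claim follows, and it gives $\mathbb E[\iota_jK_j]\le\mathbb E[\iota_{j-1}K_{j-1}]\le\dots\le0$.

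Next, $(N_j)_+^2-2(N_j)_+\le\iota_jK_j$. When $\iota_j=1$, this holds because $N_j\ge0$ and $a_j\le1$. When $\iota_j=0$, it holds because $N_j<1$. Take expectations and pass to the $L^2$ limit. ∎

**Proof of Theorem 3.1.** Take $\sigma=1$, and let $\Psi(t)=\mathbb E(|\varepsilon|-t)_+^2$ for $t\ge0$. Apply Lemma B.1 to $m_j-t$ and to $-m_j-t$, and add the results:
$$\Psi(t)\le2\,\mathbb E(|\varepsilon|-t)_+=-\Psi'(t). \tag{6}$$
With $\xi$ standard exponential, it follows that
$$\Psi(t)\le\Psi(0)e^{-t}=\tfrac12\,\mathbb E\varepsilon^2\cdot\mathbb E(\xi-t)_+^2, \tag{7}$$
with equality at $t=0$.

For $z\ge0$ and $h_p=p(p-1)|p-2|/2$, direct integration gives
$$z^p=h_p\int_0^\infty t^{p-3}(z-t)_+^2\,dt\qquad(p>2),$$
$$z^p=h_p\int_0^\infty t^{p-3}\big[z^2-(z-t)_+^2\big]dt\qquad(1<p<2).$$
Apply these identities to $|\varepsilon|$ and to $\xi$, and use (7) and $\mathbb E\xi^p=\Gamma(p+1)$. This proves the moment bounds of (a) for $p>1$, the case $p=2$ being an identity. The case $p=1$ is (6) at $t=0$. For $z\ge2$,
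$$\mathbb P(|\varepsilon|\ge z)\le\tfrac14\Psi(z-2)\le\tfrac12e^{2-z}.$$

For (b), apply (a) to the example of the evaluation task, average over that task, and use (1).

For (c), Lemma A.2 gives convergence in law. By (a), every moment is bounded uniformly in $d$, so $\mathbb E|\varepsilon_0|^p\to\Gamma(p+1)$. By symmetry among the tasks, this settles the case $R^\star/\sigma^2=1$.

To obtain $R^\star/\sigma^2=\beta<1$, add one coordinate. With probability $\beta$ draw a simplex task, and otherwise draw the unit task that sets the new coordinate to zero. The stationary law of the old coordinates is unchanged, and the new task has zero stationary loss. Thus $\sigma=1$, $R^\star=\beta$, and the moment in (b) tends to $\beta\,\Gamma(p+1)$. ∎

**Proof of Corollary 3.2.** If $\sigma=0$, the claim follows from $\|W_T-\mu\|\le\|W_0-\mu\|$. Otherwise take $\sigma=1$. Fix $t\le T$, condition on $\tau_t$, and let $(x,y)$ be one of its nonzero examples, normalized. Running the construction of Lemma A.1 on $\tau_T,\dots,\tau_1$ gives
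$$x^\top W_T-y=m_0+\sum_{j=1}^T\delta_j+v_T^\top(W_0-\mu).$$
The pathwise bounds (5) still hold, so the last term is at most $\|W_0-\mu\|$ in absolute value.

The increment belonging to $\tau_t$ has absolute value at most $1$. Deleting it leaves a martingale with $|m_0|\le1$ and quadratic variation at most $1$. These are the only properties used in the tail bound above. Apply that bound with $z=2+\log(nT/\eta)$, and take a union bound over at most $nT$ examples. ∎

## Appendix C. Unbounded Conflict and Task Rank

This appendix proves Theorem 4.1. We use Burkholder's inequality (Burkholder, 1988): for martingale differences $\zeta_j$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum_j\zeta_j\Big\|_{L^p}\le(p-1)\Big\|\Big(\sum_j\|\zeta_j\|^2\Big)^{1/2}\Big\|_{L^p}.$$

### C.1 The upper bound

Under exact fitting, $\|r_\tau\|=D_\tau(\mu)$, and we may assume that this variable lies in $L^p$. Let $\tau_0$ be the evaluation task. By (4),
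$$D_{\tau_0}(W_\infty)\overset d=\Big\|\sum_{j\ge1}\zeta_j-r_0\Big\|,\qquad\zeta_j=Q_0P_1\cdots P_{j-1}r_j,$$
and the $\zeta_j$ are martingale differences.

Put $H_0=Q_0$ and $H_j=P_jH_{j-1}P_j$. Let $\hat r_j=r_j/\|r_j\|$, or zero if $r_j=0$, and let $\omega_j=\hat r_j^\top H_{j-1}\hat r_j$. Then $\|\zeta_j\|^2=\|r_j\|^2\omega_j$. Since $\hat r_j\hat r_j^\top\preceq Q_j$,
$$\omega_j\le\operatorname{tr}(Q_jH_{j-1})=\operatorname{tr}H_{j-1}-\operatorname{tr}H_j.$$
Hence $\sum_j\omega_j\le k$, and Hölder's inequality gives
$$\Big(\sum_j\|\zeta_j\|^2\Big)^{p/2}\le k^{p/2-1}\sum_j\|r_j\|^p\omega_j. \tag{8}$$

A second telescoping sum controls the expectation. Let $\mathcal S(H)=\mathbb E[P_\tau HP_\tau]$. Since $\mathbb EH_0=I-\mathcal S(I)$, we have $\mathbb EH_j=\mathcal S^j(I)-\mathcal S^{j+1}(I)$, and so $\sum_{j\ge0}\mathbb EH_j\preceq I$. As $r_j$ is independent of $H_{j-1}$,
$$\mathbb E\sum_j\|r_j\|^p\omega_j=\operatorname{tr}\Big(\mathbb E\big[\|r_\tau\|^p\hat r_\tau\hat r_\tau^\top\big]\sum_{j\ge0}\mathbb EH_j\Big)\le\mathbb E\|r_\tau\|^p. \tag{9}$$
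Burkholder's inequality, (8) and (9) yield
$$\Big\|\sum_j\zeta_j\Big\|_{L^p}\le(p-1)k^{1/2-1/p}\|r_\tau\|_{L^p}.$$
Adding $\|r_0\|_{L^p}$ proves the upper bound.

### C.2 The lower bounds

The simplex gives the lower bound $\Gamma(p+1)^{1/p}$.

For the rank dependence, work in $\mathbb R^k$ and choose uniformly among $k+1$ task types. Type $0$ has loss $\|w\|^2$. Type $i\ge1$ has loss $(w_i\pm1)^2$ with a fair random sign. Then $C_\tau=Q_\tau$, $\mu=0$, $\sigma=1$ and $\mathbb ED_\tau(\mu)^p=k/(k+1)$.

Coordinate $i$ of $W_\infty$ is $\pm1$ if type $i$ has occurred since the last task of type $0$, and is zero otherwise. The latest occurrences of the $k+1$ types are in uniformly random order, so $\|W_\infty\|^2$ is uniform on $\{0,\dots,k\}$. Keeping only evaluation tasks of type $0$ and using Jensen's inequality,
$$\mathbb ED_\tau(W_\infty)^p\ge\frac{(k/2)^{p/2}}{k+1}=2^{-p/2}k^{p/2-1}\,\mathbb ED_\tau(\mu)^p.$$
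This proves Theorem 4.1. At $p=2$, type $0$ contributes exactly $k/(2(k+1))=R^\star/2$, as stated in Section 4. ∎

## Appendix D. The $q$-Factorial Law

We show that $V_q$ dominates every martingale satisfying (5). Write
$$b_i=\alpha q^i,\qquad Y=V_q-1=\sum_{i\ge0}b_i(\xi_i-1).$$
Then $\sum_ib_i^2=1/c$ and $1-c\alpha^2=q^2$.

Let $\mathcal F$ be the class of nonnegative convex $C^2$ functions whose second derivative is nondecreasing and of polynomial growth. It contains $z\mapsto z_+^p$ for $p>2$, and it is closed under $f\mapsto f(m+s\,\cdot)$ for $s>0$.

### D.1 The one-step inequality

**Lemma D.1.** *Let $f\in\mathcal F$ and $U(m,s)=\mathbb Ef(m+sY)$. If $s\ge0$ and $|\delta|\le\alpha s$, then*
$$U\big(m+\delta,\sqrt{s^2-c\delta^2}\big)\le U(m,s)+\delta\,\partial_mU(m,s).$$

*Proof.* The case $s=0$ is trivial. By the closure property, we may take $m=0$ and $s=1$.

**Upward steps.** Let $\delta>0$. For $0\le t\le\delta$, put
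$$s(t)=\sqrt{1-ct^2},\qquad S=t+s(t)Y,\qquad g(t)=\mathbb Ef(S).$$
Integration by parts gives $\mathbb E[(\xi-1)h(\xi)]=\mathbb E[\xi h'(\xi)]$ for a standard exponential $\xi$. Applying this to each $\xi_i$,
$$\mathbb E[Yf'(S)]=s(t)\sum_ib_i^2\,\mathbb E[\xi_if''(S)]\ge\frac{s(t)}{c}\,\mathbb Ef''(S).$$
The inequality holds because $f''(S)$ is nondecreasing in $\xi_i$, and so is nonnegatively correlated with it. Since $s'(t)=-ct/s(t)$, for $0<t<\delta$ we obtain
$$g'(t)\le\mathbb E\big[f'(S)-tf''(S)\big]\le\mathbb Ef'(s(t)Y)\le\mathbb Ef'(Y).$$
The last two steps use convexity of $f'$, and the final one also uses $\mathbb EY=0$ and $s(t)\le1$. Integrating over $[0,\delta]$ proves the claim.

**Downward steps.** Let $\delta=-a$ with $0<a\le\alpha$, and put $\tilde s=\sqrt{1-ca^2}$. We must show that
$$\mathbb Ef(\tilde sY-a)\le\mathbb E\big[f(Y)-af'(Y)\big]. \tag{10}$$

*Step 1: both sides are expectations under infinitely divisible laws.* For a finite measure $\kappa$ on $(0,\infty)$, let $S_\kappa$ be the centered infinitely divisible variable with Lévy measure $z^{-2}\kappa(dz)$ and no Gaussian part. The variable $b(\xi-1)$ corresponds to $\kappa_b(dz)=ze^{-z/b}dz$, which has mass $b^2$. Define
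$$\kappa^0=\sum_i\kappa_{\tilde sb_i},\qquad\kappa^1=\sum_i\kappa_{b_i}-\kappa_a.$$
The second measure is nonnegative because $a\le b_0$. Both have mass $1/c-a^2$.

We have $\tilde sY\overset d=S_{\kappa^0}$ and $Y\overset d=S_{\kappa^1}-a+a\xi$, with $\xi$ independent. For every real $z$, integration by parts gives $\mathbb E(f-af')(z+a\xi)=f(z)$. Hence (10) is equivalent to
$$\mathbb Ef(S_{\kappa^0}-a)\le\mathbb Ef(S_{\kappa^1}-a). \tag{11}$$

*Step 2: the tails of $\kappa^1$ dominate those of $\kappa^0$.* Fix $z>0$, and define
$$\chi(b^2)=\kappa_b((z,\infty))=(b^2+bz)e^{-z/b},\qquad\chi(0)=0.$$
Its derivative
$$\chi'(b^2)=\Big(1+\frac zb+\frac{z^2}{2b^2}\Big)e^{-z/b}$$
increases with $b$, so $\chi$ is convex. Therefore
$$\Phi(t)=\chi(t)+\sum_i\chi\big((1-ct)b_i^2\big)$$
is convex on $[0,\alpha^2]$. Because $1-c\alpha^2=q^2$, $qb_i=b_{i+1}$ and $\alpha=b_0$, its endpoint values agree:
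$$\Phi(\alpha^2)=\sum_i\chi(b_i^2)=\Phi(0).$$
Thus $\Phi(a^2)\le\Phi(0)$, which says that $\kappa^0((z,\infty))\le\kappa^1((z,\infty))$.

*Step 3: interpolation.* Let $\Lambda^0$ and $\Lambda^1$ be independent Lévy processes whose time-one laws are those of $S_{\kappa^0}$ and $S_{\kappa^1}$. They have moments of all orders. By Taylor's formula, the generator of $\Lambda^l$ sends $f$ to
$$m\longmapsto\int\!\!\int_0^1(1-t)f''(m+tz)\,dt\,\kappa^l(dz).$$
For $0\le\theta\le1$, put $\Xi_\theta=\Lambda^0_{1-\theta}+\Lambda^1_\theta-a$. Dynkin's formula gives
$$\frac{d}{d\theta}\mathbb Ef(\Xi_\theta)=\int h_\theta\,d(\kappa^1-\kappa^0),\qquad h_\theta(z)=\int_0^1(1-t)\,\mathbb Ef''(\Xi_\theta+tz)\,dt.$$
The function $h_\theta$ is nondecreasing. The two measures have equal mass and ordered tails, so the derivative is nonnegative. This proves (11). ∎

### D.2 The comparison inequality

**Proposition D.2.** *Let $(m_j)$ be a martingale with deterministic $m_0$ and increments $\delta_j$. Suppose that a nonnegative adapted process $(s_j)$ satisfies (5). Then*
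$$\mathbb Ef(m_\infty)\le\mathbb Ef(m_0+V_q-1)\qquad\text{for all }f\in\mathcal F.$$

*Proof.* Since $f$ is convex and $\mathbb EY=0$, the function $U(m,s)$ is nondecreasing in $s\ge0$ and is at least $f(m)$. By (5) and Lemma D.1,
$$U(m_j,s_j)\le U(m_{j-1},s_{j-1})+\delta_j\,\partial_mU(m_{j-1},s_{j-1}).$$
For each $j$ the last term is bounded and has mean zero. Hence $\mathbb Ef(m_j)\le U(m_0,1)$. The martingale is bounded in $L^2$, so it converges almost surely, and Fatou's lemma completes the proof. ∎

**Proof of Theorem 5.1.** Take $\sigma=1$. Apply Proposition D.2 to the martingales $\pm m_j$ of Lemma A.1, with $f(z)=z_+^p$ and $p>2$:
$$\mathbb E(\pm\varepsilon)_+^p\le\mathbb E(\pm m_0+Y)_+^p\le\mathbb EV_q^p. \tag{12}$$
Letting $p\downarrow2$ covers $p=2$. This proves (2).

By Lemma A.2, $\liminf_{d}\mathbb E(\varepsilon_0)_+^p\ge\mathbb EV_q^p$ on the simplex, so the constant is optimal for $M=I$. There $\overline C=I/d$, so $M=\overline C$ gives the same process after rescaling $\lambda$, with the same $q$ and the same $\varepsilon/\sigma$.

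For (3), add the two middle expressions in (12). The sum is even and convex in $m_0\in[-1,1]$, so it is largest at $m_0=1$. Therefore
$$\mathbb E|\varepsilon|^p\le\mathbb EV_q^p+\mathbb E(V_q-2)_+^p.$$
The law of $V_q$ is log-concave, being a weak limit of convolutions of exponential laws. Its survival function is thus log-concave and equals one at zero, so
$$\mathbb P(V_q>2+z)\le\mathbb P(V_q>2)\,\mathbb P(V_q>z)\qquad(z\ge0).$$
It follows that $\mathbb E(V_q-2)_+^p\le\mathbb P(V_q>2)\,\mathbb EV_q^p$.

Finally, $-\log(1-t/2)\le t\log2$ on $[0,1]$ gives
$$\mathbb Ee^{V_q/(2\alpha)}=\prod_{i\ge0}(1-q^i/2)^{-1}\le2^{1/\alpha}.$$
By Markov's inequality, $\mathbb P(V_q>2)\le(2/e)^{1/\alpha}$. Since $1/\alpha=1+\lambda/L$, this proves (3). ∎
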